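# A pigeonhole proof of the finiteness of the relaxation method

Claude

*Autonomous unpublished manuscript*

Telgen showed that the relaxation method, with a tolerance in its stopping test, decides the feasibility of a system of linear inequalities with integer data in at most $\lceil 2^{4L}/(n\lambda(2-\lambda))\rceil$ iterations. Here $L$ is the length of the input, $n$ is the number of variables and $0<\lambda<2$ is the relaxation parameter. His proof rests on two lemmas from the theory of the ellipsoid method, which in turn rest on basic solutions, Cramer's rule and estimates for determinants.

We give a self-contained proof that needs none of these. One pigeonhole argument is applied twice. It turns a nearly feasible point into a solution, and it turns the accumulated steps of a long run into a certificate of infeasibility. The tolerance is Telgen's, and the iteration bound is slightly smaller than his.

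## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [11] looks for a solution of $Ax\le b$ by stepping towards one violated constraint after another. On a feasible system its iterates converge, but they need not reach a solution. Telgen [14, Theorem 3.4] proved that for integer data the method is nevertheless a decision procedure. If the largest violation falls below $2\cdot 2^{-L}$, the system is feasible. If this does not happen within a number of steps known beforehand, the system is infeasible.

His argument has three parts: a feasible system has a solution of bounded size; an infeasible system is violated everywhere by a definite amount; and each step shrinks a ball that contains a solution, if there is one. The first two parts are lemmas of Khachiyan [10], which [14] quotes without proof. They carry the arithmetic content of the theorem. Their usual proofs (see Gács and Lovász [6]) select a suitable independent subsystem, solve it by Cramer's rule, and bound the determinants that appear.

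The proof given here replaces both lemmas by one rounding lemma, obtained by putting $H+1$ points into at most $H$ boxes. Apart from that lemma it uses the expansion of a square and some elementary inequalities. It involves no linear independence, determinants, vertices or compactness, and it does not assume Farkas' lemma. No bound on the size of a solution is needed.

Section 2 describes the method and the earlier work on which we draw. Section 3 contains the whole proof. Section 4 discusses stopping criteria, and Section 5 concludes.

## 2. The relaxation method

We study the system

$$Ax\le b, \tag{2.1}$$

where $A=(a_{ij})$ is an integer $m\times n$ matrix with nonzero rows $A_i^T$, and $b$ is an integer vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of the coordinates. Put

$$H=\prod_{i,j}(1+|a_{ij}|)\prod_i(1+|b_i|),\qquad L=\log_2(4mnH),\qquad \epsilon=2\cdot2^{-L}=\frac1{2mnH}. \tag{2.2}$$

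This $L$ is the encoding length in [14, (3.2)]. As in [14], it is computed from the integer data, whereas violations are measured after scaling the rows to unit length:

$$v_i(x)=\frac{A_i^Tx-b_i}{\|A_i\|},\qquad \theta(x)=\max_i v_i(x).$$

Fix $0<\lambda<2$. The method starts at $x^0=0$ and repeats the following steps for $k=0,1,2,\dots$

*Step 1:* If $\theta(x^k)<\epsilon$, stop and report feasibility.

*Step 2:* Choose any index $l$ with $v_l(x^k)\ge\epsilon$, and put $\delta_k=v_l(x^k)$.

*Step 3:* Move to

$$x^{k+1}=x^k-\mu_kA_l,\qquad\text{where }\mu_k=\lambda\delta_k/\|A_l\|. \tag{2.3}$$

Step 2 allows the most violated constraint, which is the choice used in the proof of Telgen's theorem. It also covers the finite variant in his Section 4.

Telgen [14] and Goffin [7] constructed systems on which the method takes exponentially many steps.

De Loera, Haddock and Needell [4] extended Telgen's theorem to a randomized method. They quote the same two lemmas of Khachiyan and combine them with a linear convergence rate that depends on a Hoffman constant. To account for the scaling of the rows, they divide the tolerance by $\max_i\|A_i\|$. Lemma 3.2 below treats the scaled violations directly and does not lose this factor.

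The ideas used in Section 3 have the following sources. Lemma 3.1 is a variant of Dirichlet's box argument for simultaneous approximation, with the boxes placed in the image of a matrix, as in Siegel's lemma (see [13] for both). Pottier [12] used a related count along a line segment to bound minimal solutions of linear Diophantine systems. Grötschel, Lovász and Schrijver [8] and Frank and Tardos [5] used simultaneous approximation to solve linear programs exactly.

Identity (3.3) is the classical distance calculation of [1,11], which is also Telgen's radius update, written in terms of multipliers. Its left side is the dual objective familiar from Hildreth's method [9]. Burrell and Todd [2] extracted dual multipliers from the ellipsoid method, and Dadush, Végh and Zambelli [3] obtained approximate certificates of infeasibility from a range of methods.

What we contribute is the form of Lemma 3.1 and its use for both halves of Telgen's theorem, with his constants. We know of no earlier proof along these lines.

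## 3. Finiteness

The rounding lemma says that if $Mz$ is close to $c$, then some integer vector is mapped to within less than one unit, in each coordinate, of a multiple of $c$.

**Lemma 3.1.** *Let $M$ be an integer $r\times d$ matrix with rows $M_i^T$, let $z\in\mathbb R^d$ and $c\in\mathbb R^r$, and put*

$$w_i=\|M_i\|_1+H\,|M_i^Tz-c_i|.$$

*If $\prod_i(1+\lfloor w_i\rfloor)\le H$, then there are $p\in\mathbb Z^d$ and an integer $q\ge1$ such that*

$$|M_i^Tp-qc_i|<1\qquad(i=1,\dots,r). \tag{3.1}$$

*If $z\ge0$, one can take $p\ge0$.*

**Proof.** Taking floors coordinatewise, consider the $H+1$ points

$$u^t=M\lfloor tz\rfloor-tc=t(Mz-c)-M(tz-\lfloor tz\rfloor),\qquad t=0,1,\dots,H.$$

Since $tz-\lfloor tz\rfloor\in[0,1]^d$, their $i$th coordinates lie in one closed interval of length $w_i$. That interval can be covered by $1+\lfloor w_i\rfloor$ half-open unit intervals. The points therefore lie in at most $H$ half-open unit cubes, and two of them, $u^s$ and $u^t$ with $s<t$, share a cube.

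Take $p=\lfloor tz\rfloor-\lfloor sz\rfloor$ and $q=t-s$. Then $Mp-qc=u^t-u^s$, which gives (3.1), and $z\ge0$ implies $p\ge0$. ∎

In both applications we check the hypothesis by means of the inequality

$$1+\|a\|_1\le\prod_j(1+|a_j|), \tag{3.2}$$

which holds for every vector $a$, as one sees by expanding the product. We first apply the lemma to the rows of $A$.

**Lemma 3.2.** *If $\theta(x)<\epsilon$ for some $x$, then (2.1) is feasible.*

**Proof.** If $b=0$, the origin is a solution. Otherwise (2.2) and (3.2) give $\prod_i(1+\|A_i\|_1)\le H/2$.

Take $M=A$, $z=x$ and $c_i=\min\{A_i^Tx,\,b_i\}$. Then $H|A_i^Tx-c_i|\le H\epsilon\|A_i\|\le\|A_i\|_1/(2m)$, so

$$\prod_i(1+w_i)\le\Big(1+\frac1{2m}\Big)^m\prod_i(1+\|A_i\|_1)\le\sqrt e\cdot\frac H2<H.$$

Lemma 3.1 yields $p$ and $q$ with

$$A_i^Tp-qb_i\le A_i^Tp-qc_i<1\qquad(i=1,\dots,m).$$

The left side is an integer, so it is at most $0$. Hence $p/q$ solves (2.1). ∎

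Next we apply the lemma to the columns of $A$ together with $b$. After $k$ iterations, put

$$S_k=\lambda(2-\lambda)\sum_{j<k}\delta_j^2 .$$

**Lemma 3.3.** *If $S_k>H^2$, then there is an integer vector $p\ge0$ with $A^Tp=0$ and $b^Tp<0$. In particular, (2.1) is infeasible.*

**Proof.** Let $y_i^k$ be the sum of the $\mu_j$ over those iterations $j<k$ that used row $i$. Then $y^k\ge0$ and $x^k=-A^Ty^k$. Moreover,

$$-2b^Ty^k-\|x^k\|^2=S_k. \tag{3.3}$$

Indeed, both sides vanish for $k=0$, and the step (2.3) increases the left side by

$$2\mu_k(A_l^Tx^k-b_l)-\mu_k^2\|A_l\|^2=\lambda(2-\lambda)\delta_k^2 .$$

Put $\beta=-b^Ty^k$. By (3.3) and the hypothesis,

$$\beta>\tfrac12\big(\|x^k\|^2+H^2\big)\ge H\|x^k\|.$$

Thus $z=y^k/\beta$ satisfies

$$z\ge0,\qquad \|A^Tz\|<1/H,\qquad b^Tz=-1.$$

Take $M=(A\;\,b)^T$ and $c=(0,\dots,0,-1)^T$. Then $H|M_i^Tz-c_i|<1$ for every $i$, so $\lfloor w_i\rfloor=\|M_i\|_1$. Now (3.2) gives $\prod_i(1+\lfloor w_i\rfloor)\le H$.

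Lemma 3.1 yields $p\ge0$ and $q\ge1$ satisfying (3.1). The vector $Mp-qc$ is integral, so it is zero. That is, $A^Tp=0$ and $b^Tp=-q<0$. A solution $x$ of (2.1) would give $0=p^TAx\le p^Tb<0$, which is impossible. ∎

Telgen's theorem follows.

**Theorem 3.4.** *Let the method of Section 2, with $0<\lambda<2$, be applied to the integer system (2.1). If it stops in Step 1, the system is feasible. If it completes $K$ iterations, where*

$$K>\frac{2^{4L-6}}{m^2n^2\lambda(2-\lambda)}, \tag{3.4}$$

*the system is infeasible. In particular, the system is feasible if and only if the method reports feasibility within $\lceil 2^{4L}/(n\lambda(2-\lambda))\rceil$ iterations.*

**Proof.** The first assertion is Lemma 3.2. For the second, (2.2) gives $H/\epsilon=2^{2L-3}/(mn)$. Every $\delta_j$ is at least $\epsilon$, so (3.4) implies

$$S_K\ge K\lambda(2-\lambda)\epsilon^2>H^2,$$

and Lemma 3.3 applies. Finally, $K=\lceil 2^{4L}/(n\lambda(2-\lambda))\rceil$ satisfies (3.4). ∎

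The proof uses the value of $L$ only through $H\epsilon\le1/(2m)$ and $H/\epsilon\le2^{2L-3}/(mn)$. It therefore remains valid for any larger $L$, with $\epsilon=2\cdot2^{-L}$. In particular, the logarithms in the encoding length may be rounded up.

## 4. Stopping criteria

The rounding in Lemma 3.1 and the multipliers $y^k$ belong to the proof only. An implementation keeps $x^k$ and the number $S_k$, and makes two tests:

(a) if $\theta(x^k)<\epsilon$, report feasibility (Lemma 3.2);

(b) if $S_k>H^2$, report infeasibility (Lemma 3.3).

Test (a) is Telgen's. As in [14], it certifies that a solution exists, although $x^k$ need not be one.

Test (b) also justifies his radius test. The square of his $k$th radius is $4m^2nH^2-S_k$, and he reports infeasibility when this is at most $\epsilon^2$. Since $4m^2nH^2-\epsilon^2>H^2$, test (b) applies no later than his does.

The proof of Lemma 3.3 does not use $\delta_j\ge\epsilon$. Test (b) is therefore valid however the violated constraints are chosen.

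For finiteness, some restriction in Step 2 is necessary, as Telgen observed. Consider the feasible system

$$-x_1+x_2\le-1,\qquad -x_2\le0,\qquad x_3\le-1,$$

with $\lambda=1$. If every violated constraint were eligible, one could alternate between the first two forever. This gives $x^{2j}=(1-2^{-j},0,0)^T$, and $\theta(x^k)\ge1$ for all $k$.

## 5. Conclusion

The two outcomes of the relaxation method have a common explanation. A run that stops has found an approximate solution of $Ax\le b$. A run that goes on long enough has found an approximate solution of $y\ge0$, $A^Ty=0$, $b^Ty=-1$. In each case the pigeonhole principle produces an exact solution, and the product $H$ that defines the encoding length bounds the number of boxes.

Farkas' lemma for the integer system (2.1) comes out as a by-product. If the system is infeasible, the method never stops in Step 1, by Lemma 3.2. Then $S_k$ eventually exceeds $H^2$, and Lemma 3.3 supplies the certificate.
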